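\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bal}{\mathbf{1}_{\mathrm{bal}}}

\begin{document}

\title{The local lemma is asymptotically tight for quantum $k$-SAT\\ on every hypergraph of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum $k$-SAT formula forbids one $k$-qubit vector on each edge of a hypergraph. Upper bounds on the satisfiability threshold usually take both the hypergraph and the vectors to be random. We show that for large $k$ the hypergraph need not be random. For each $\eps>0$ and all sufficiently large $k$, \emph{every} $k$-uniform hypergraph with $n$ vertices, girth at least $\ln k$ and at least $(1+\eps)2^kn/(\e k^2)$ edges is unsatisfiable for generic vectors. The constant $1/\e$ is optimal. If the degrees are bounded, the ground state energy is linear in $n$ with high probability. For degrees at most $2^k\ln k/k$, and under the same assumptions on $k$ and the girth, we also prove an approximate converse to the quantum local lemma: a generically satisfiable hypergraph meets its hypothesis, up to a factor $1-\eps$, once $\eps2^kn/k^2$ edges are deleted. The proofs pass implied clauses along trees, and use the monogamy of entanglement to bound their strength from below.
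\end{abstract}

\section{Introduction}

An instance of quantum $k$-SAT~\cite{bravyi} is given by a $k$-uniform hypergraph $G=(V,E)$, with a qubit at each of its $n$ vertices and a unit vector $f_e$ on the qubits of each of its $m$ edges. Let
\[
P_e=\ket{f_e}\bra{f_e},\qquad H=\sum_{e\in E}P_e .
\]
The instance is satisfiable if the ground state energy $\lmin(H)$ is zero. Laumann et al.~\cite{laumann} observed that for independent Haar-random $f_e$, the dimension of $\ker H$ is almost surely a number depending only on $G$. We call $G$ \emph{generically satisfiable} if this number is positive, and \emph{generically unsatisfiable} otherwise.

For a uniformly random hypergraph with $m=\alpha n$, one asks for the density $\alpha_c^q$ at which satisfiability is lost. The corresponding classical density is $(1+o(1))2^k\ln2$~\cite{ap}. Bravyi, Moore and Russell~\cite{bmr} partitioned the random hypergraph into gadgets, and proved that $\alpha_c^q\le3.594$ for $k=3$ and $\alpha_c^q\le2^kb$ in general, with $b\approx0.573$. Ravelomanana~\cite{rav} lowered these bounds to about $1.947$ and to $(1+o(1))2^k/k$, by following the dimension of the kernel as random edges arrive. For $k=3$ and large constant density, Chan and Xu~\cite{cx} certify a linear ground state energy in polynomial time.

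For large $k$, lower bounds come from the quantum local lemma of Ambainis, Kempe and Sattath~\cite{aks}. Say that $G$ \emph{meets the local condition at $p$} if there are $x_e\in[0,1)$ with
\begin{equation}\label{eq:lll}
p\le x_e\prod_{e'\ne e:\ e'\cap e\ne\emptyset}(1-x_{e'})\qquad\text{for all }e\in E .
\end{equation}
They proved that the condition at $p=2^{-k}$ implies satisfiability for all choices of the $f_e$. They deduced satisfiability whenever all degrees are at most $2^k/(\e k)$, and showed that $\alpha_c^q\ge2^k/(12\e k^2)$. Shearer's sharper condition also suffices~\cite{smlm}, and it is tight if the qubits are replaced by particles of sufficiently large dimension~\cite{hlsz}. Classically, the local lemma is asymptotically tight on specially constructed formulas~\cite{gst}, but it is far from tight on random ones.

We prove an upper bound that holds for each hypergraph individually. Fix $\eps>0$, let $k$ be sufficiently large, and let $G$ have girth at least $\ln k$. Here a cycle of length $j\ge2$ is a cyclic sequence of $j$ distinct edges joined by $j$ distinct vertices. Theorem~\ref{thm:density} states that
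\begin{equation}\label{eq:main}
m\ge(1+\eps)\frac{2^k}{\e k^2}\,n\quad\Longrightarrow\quad G\text{ is generically unsatisfiable.}
\end{equation}
Neither regularity nor expansion is assumed. In particular, every $d$-regular hypergraph of this girth is satisfiable when $d\le2^k/(\e k)$, and generically unsatisfiable when $d\ge(1+\eps)2^k/(\e k)$. This is the tightness in our title. Some restriction on short cycles is needed, since any $2^k-1$ clauses on $2k$ qubits are satisfiable by counting dimensions.

Theorem~\ref{thm:converse} describes the satisfiable hypergraphs. If in addition the degrees are at most $2^k\ln k/k$, a generically satisfiable $G$ meets the local condition at $(1-\eps)2^{-k}$ after deleting at most $\eps2^kn/k^2$ edges. For random formulas, \eqref{eq:main} gives
\[
\alpha_c^q\le(1+o(1))\frac{2^k}{\e k^2}\qquad(k\to\infty),
\]
and it gives this even against an adversary who selects the clauses from a random formula of arbitrarily large constant density (Corollary~\ref{cor:random}). All these results concern large $k$. We obtain no new bound for $k=3$.

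The proof regards a low-energy state as a function of the clause vectors, and arranges that it depends very little on each one. A tree of clauses implies a constraint on its root, which is in force with a probability that we call its activity. This is a recursive form of the ``active petals'' in the sunflower computation of~\cite{bmr}. We show that activities grow according to the recursion behind~\eqref{eq:lll}, and that large activities would force a strong dependence on individual clauses. The main difficulty is that the state might anticipate the clause vectors so as to keep the activities low. We exclude this by a monogamy argument in a space of functions of the disorder. That viewpoint is related to the twisted bosons of Basu, Kothari and Midha~\cite{bkm}, whose results we do not use.

\section{A state that barely depends on each clause}\label{sec:state}

Put $K=2^k$ and $N=Kn/k^2$. We allow the $f_e$ to be independent samples from any \emph{$2$-designs}, meaning that $\Exp P_e\otimes P_e$ is the same as for Haar measure. Uniformly random stabilizer states are another example.

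Throughout Sections~\ref{sec:state}--\ref{sec:growth}, $\eps\in(0,1)$ is fixed and $k\ge k_0(\eps)$. The hypergraph $G$ has girth at least $\ln k$, degrees $d_v\le\Delta$, and $m\le N$ edges. We assume that
\begin{equation}\label{eq:hyp}
\Pr[\lmin(H)\le cn]>\e^{-n},
\end{equation}
where $c=c(k,\Delta)>0$ will be chosen small. The letter $C$ denotes constants depending only on $k$ and $\Delta$. The symbols $O$ and $o$ refer to $k\to\infty$, and are uniform in $G$, $n$ and $\Delta$. Our parameters are
\[
\gamma=\frac{k^{5/2}}K,\qquad r=\lceil k^{11/12}\rceil,\qquad B=2\ln\ln k,\qquad L=\lceil B^2\rceil,\qquad s_0=\lceil8B\rceil,\qquad s_1=\lceil11\ln k\rceil .
\]

For a Pauli string $\tau\ne I$ on $e$, let $y_\tau=\sqrt{K+1}\,\bra{f_e}\tau\ket{f_e}$. Let $y_I$ be an extra uniform sign attached to $e$, independent of everything else. By the design property, the $K^2$ functions $y_\tau$ are orthonormal and have mean zero, and
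\begin{equation}\label{eq:pauli}
P_e=\frac1K+\frac1{K\sqrt{K+1}}\sum_{\tau\ne I}y_\tau\,\tau .
\end{equation}
The \emph{register} of $e$ is the $L^2$ space of its vector and sign. We work in the Hilbert space of random $2^n\times2^n$ matrices with inner product $\Exp\tr X^\dagger Y$, where $\tr$ is the normalized trace. Operators on the qubits act by left multiplication. This space is the tensor product of the registers, the $n$ qubits, and a spectator copy of the qubits. Let $\Omega_e$ be the projection that averages over the register of $e$. For $F\subseteq E$, let $H_F=\sum_{e\in F}P_e$.

\begin{lemma}\label{lem:state}
There are $E'\subseteq E$ with $|E\setminus E'|\le3N/\sqrt k$ and a unit vector $\Psi$ such that
\[
\av{\Psi,H_{E'}\Psi}\le3cn,\qquad\|\Psi-\Omega_e\Psi\|^2\le\gamma\quad\text{for all }e\in E'.
\]
\end{lemma}

\begin{proof}
Let $\beta=1/c$ and $Z(F)=\Exp\tr\e^{-\beta H_F}\le1$. By~\eqref{eq:hyp}, $Z(E)\ge\e^{-n}2^{-n}\e^{-n}\ge\e^{-3n}$. Choose $E'$ to maximize $Z(F)\e^{\gamma|F|}$. Then $\gamma|E\setminus E'|\le3n$ and $Z(E')\ge\e^{-3n}$, and $Z(E'-e)\le\e^\gamma Z(E')$ for each $e\in E'$.

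Put $\Psi_F=\e^{-\beta H_F/2}/\sqrt{Z(F)}$ and $\Psi=\Psi_{E'}$. Since $\ln Z$ is convex in $\beta$ and vanishes at $\beta=0$, we have $\beta\av{\Psi,H_{E'}\Psi}\le-\ln Z(E')\le3n$. The Golden--Thompson inequality gives
\[
\tr\e^{-\beta H_{E'}/2}\e^{-\beta H_{E'-e}/2}\ge\tr\e^{-\beta H_{E'}+\beta P_e/2}\ge\tr\e^{-\beta H_{E'}} .
\]
Hence $\av{\Psi,\Psi_{E'-e}}\ge\e^{-\gamma/2}$. As $\Omega_e$ fixes the unit vector $\Psi_{E'-e}$, it follows that $\|\Omega_e\Psi\|^2\ge1-\gamma$.
\end{proof}

Until the end of Section~\ref{sec:growth}, edges belong to $E'$, and $\av X$ means $\av{\Psi,X\Psi}$. In each edge we declare $r$ arbitrary vertices \emph{idle} and the others \emph{working}. A vertex may have different roles in different edges. A \emph{pair} $(u,e)$ consists of an edge and one of its working vertices.

For $v\in e$, the \emph{branch of $e$ at $v$} of radius $j$ consists of the edges on paths of at most $j$ edges that start at $v$ and do not use $e$. Since the girth exceeds $4L+1$, an edge and its $k$ branches of radius $2L$ form a tree. An operator \emph{lives on} some branches of $e$ if it acts only on the registers of their edges and on their qubits outside $e$. Let $T(e)$ consist of $e$ and its branches of radius $L$, and put $h_e=\av{H_{T(e)}}^{1/2}$. Each edge lies in at most $C$ of these trees, so Cauchy--Schwarz gives
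\begin{equation}\label{eq:energy}
\sum_eh_e\le C\sqrt c\,N .
\end{equation}

Call $f_e$ \emph{balanced} if its reduced state $\rho$ on any $j\le s_1+1$ qubits satisfies $\rho\le(1+1/k)2^{-j}$. We write $\bal$ for the indicator of this event. By~\eqref{eq:pauli}, $\Exp\Tr(\rho-2^{-j})^2\le2^j/K$. Markov's inequality and a union bound show that $f_e$ is unbalanced with probability at most $\e^{O(\ln^2k)}/K\le K^{-1/2}$. The design property also gives $\Exp\av{\psi,P_e\psi}^2\le2\|\psi\|^4/K^2$ for fixed $\psi$. By Cauchy--Schwarz,
\begin{equation}\label{eq:unbal}
\|(1-\bal)P_e\varphi\|^2\le2K^{-5/4}\|\varphi\|^2\qquad\text{whenever }\Omega_e\varphi=\varphi .
\end{equation}

\section{Two ways to build implied clauses}\label{sec:witness}

Let $T$ be a tree of depth at most $L+1$, rooted at $u$. A \emph{witness} at $u$ on $T$ is a positive semidefinite operator $W$ on the qubits of $T$, depending on the clause vectors of $T$, such that
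\[
W\le CH_T\qquad\text{and}\qquad A:=\Tr_uW\le1 .
\]
Thus $W$ annihilates every state that satisfies $T$. We call $A$ its \emph{activity}. Note that $A$ does not act on $u$.

\subsection{Merging at a vertex}

Let $W_1,\dots,W_d$ be witnesses at $u$ on trees that share only $u$, and let $0\le\theta\le1$. Their activities act on disjoint sets of qubits. Therefore $\sum_i\theta W_i\prod_{j<i}(1-\theta A_j)$ is a witness at $u$, and its activity is
\begin{equation}\label{eq:merge}
1-\prod_j(1-\theta A_j)\ \ge\ \sum_i\theta A_i\prod_{j\ne i}(1-\theta A_j).
\end{equation}

\subsection{Passing through an edge}

For a function $g$ on the nonnegative integers and $x\in[0,1]^U$, put
\[
g[x]=\sum_{S\subseteq U}g(|S|)\prod_{w\in S}x_w\prod_{w\in U\setminus S}(1-x_w).
\]
This is the mean of $g$ at a sum of independent Bernoulli variables. It also makes sense for commuting operators $0\le A_w\le1$. If $g$ is nondecreasing with values in $[0,M]$, changing one argument at a time gives
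\begin{equation}\label{eq:swap}
g[A]-g[x]=\sum_{w\in U}(A_w-x_w)Y_w,\qquad0\le Y_w\le M,
\end{equation}
where $Y_w$ is a polynomial in the $A_v$ with $v\ne w$. Let
\[
g_s(j)=\frac{(4/3)^{\min(j,s)}}{1+1/k},\qquad Q_{u,e}=2\,\bal\Tr_uP_e .
\]
The operator $Q_{u,e}$ measures violation of the clause $e$ shortened by deleting $u$.

\begin{lemma}\label{lem:edge}
Let $u\in e$, $U\subseteq e\setminus\{u\}$ and $s\le s_1$. For each $w\in U$, let $W_w$ be a witness at $w$ on the branch of $e$ at $w$ of radius $L$, with activity $A_w$. Let $T$ be the union of these branches. There is a witness $W$ at $u$ on $T\cup\{e\}$ such that
\[
W\approx2\,\bal P_e\,g_s[A],\qquad\Tr_uW\approx Q_{u,e}\,g_s[A].
\]
Here $X\approx X'$ means that $|\av{\psi,(X-X')\psi}|\le C\|\psi\|\av{\psi,H_T\psi}^{1/2}$ for all $\psi$.
\end{lemma}

\begin{proof}
If $f_e$ is unbalanced, take $W=0$. Otherwise write $W_w^{1/2}=\bra0_w\otimes b_0+\bra1_w\otimes b_1$. Introduce a new qubit $w'$, and put $V_w=\ket0_{w'}\otimes b_0+\ket1_{w'}\otimes b_1$. This map does not act on $w$. With $\omega=(\ket{00}+\ket{11})/\sqrt2$ on $ww'$, we have
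\[
V_w^\dagger V_w=A_w,\qquad\sqrt2\,\bra\omega V_w=W_w^{1/2}.
\]
For $S\subseteq U$ define
\[
V_S=\bigotimes_{w\in S}V_w\otimes\bigotimes_{w\in U\setminus S}(1-A_w)^{1/2},\qquad\Pi_S=\prod_{w\in S}\bigl(1-\ket\omega\bra\omega_{ww'}\bigr).
\]
For an operator $x$ on the qubits of $e$, set
\[
\Theta(x)=\sum_Sg_s(|S|)\,V_S^\dagger\Pi_S\,x\,\Pi_SV_S ,
\]
and let $W=2\Theta(P_e)$. Then $\Tr_uW=2\Theta(\Tr_uP_e)$. The maps $V_S$ commute with $x$, and
\[
\|(1-\Pi_S)V_S\psi\|^2\le\sum_w\av{\psi,W_w\psi}\le C\av{\psi,H_T\psi}.
\]
So $\Theta(x)\approx x\,g_s[A]$ when $\|x\|\le1$, which gives both approximations. Also $\|P_e\Pi_SV_S\psi\|\le\|P_e\psi\|+\|(1-\Pi_S)V_S\psi\|$, so $W\le CH_{T\cup\{e\}}$.

It remains to bound the activity. Since $\sum_SV_S^\dagger V_S=1$, it suffices to prove
\[
\|\Pi_S(\Tr_uP_e)\Pi_S\|\le\frac1{2g_s(|S|)} .
\]
The left side is the maximum of $\av{f_e,\zeta^\dagger\Pi_S\zeta f_e}$ over linear maps $\zeta$ from the qubit $u$ to the new qubits, subject to $\Tr\zeta^\dagger\zeta=1$. Choose $S'\subseteq S$ of size $j=\min(|S|,s)$, so that $\Pi_S\le\Pi_{S'}$. The positive operator $\zeta^\dagger\Pi_{S'}\zeta$ acts on $S'\cup\{u\}$. Its trace is $(3/2)^j$, because $\Tr_w(1-\ket\omega\bra\omega)=3/2$. As $f_e$ is balanced, the maximum is at most $(1+1/k)2^{-j-1}(3/2)^j$, which is the required bound.
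\end{proof}

\section{Shortened clauses are violated often}\label{sec:short}

In a state that is independent of $f_e$, the operator $Q_{u,e}$ has mean about $4/K$. Satisfying $e$ removes one of these four units. We show that $\Psi$ cannot remove the other three on average, even conditionally on events in the working branches. The idle vertices are reserved for this argument.

Identify the span of the $y_\tau$ in the register of $e$ with $(\mathbb C^4)^{\otimes e}$. We call $e$ \emph{occupied} when its register lies in this span. For $v$ idle in $e$ and $\sigma\in\{X,Y,Z\}$, define an operator on the $v$th factor $\mathbb C^4$ and the qubit $v$ by
\[
R^\sigma_{e,v}\bigl(\ket\tau\otimes\tau\psi\bigr)=\ket{\tau'}\otimes\tau'\psi ,
\]
where $\tau'\in\{I,X,Y,Z\}$ is proportional to $\sigma\tau$. Set it to zero when $e$ is unoccupied. On the occupied subspace, these three operators are commuting Hermitian involutions with product $1$. So $\Gamma_{e,v}=(1+\sum_\sigma R^\sigma_{e,v})/4$ is a projection there.

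Each $R^\sigma_{e,v}$ is the tensor product of $\sigma$ on the qubit $v$ with an operator on $\mathbb C^4$. Suppose that $e\ne e'$ are occupied and $v$ is idle in both. Then $R^\sigma_{e',v}$ anticommutes with $R^{\sigma'}_{e,v}$ for $\sigma'\ne\sigma$. Hence $\Gamma_{e,v}\Gamma_{e',v}\Gamma_{e,v}=\Gamma_{e,v}/4$, which gives the monogamy inequality
\begin{equation}\label{eq:monogamy}
\Gamma_{e,v}+\Gamma_{e',v}\le3/2 .
\end{equation}

Choose independent uniform $t_v\in\{X,Y,Z\}$ for all vertices. The operators $R^{t_v}_{e,v}$ and the occupation projections all commute. We can therefore treat them as classical random variables, distributed as the outcomes of measuring $\Psi$. In the next lemma, expectations are over $t$ and these outcomes. An occupied edge $e$ \emph{fails at} $v$ if $R^{t_v}_{e,v}=-1$. Let $\chi_e$ be the projection onto the event that $e$ is occupied and fails nowhere.

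\begin{lemma}\label{lem:count}
For each $t$ there are events $\xi_e$ in these variables, with $\xi_e$ living on the idle branches of $e$ of radius $2$, such that
\[
\Exp\sum_e\chi_e=O(k^{-11/12}n),\qquad\Exp\sum_e\chi_e(1-\xi_e)=O(k^{-5/4}n),\qquad\sum_e\xi_e=O(k^{-1/4}N).
\]
\end{lemma}

\begin{proof}
In this proof, an edge is said to contain only its idle vertices. Let $M_j$ be the set of occupied edges with at most $j$ failures, and let $\mu_j=\Exp|M_j|$. Let $M_j^v$ be the set of occupied edges that contain $v$ and have at most $j$ failures away from $v$. Let $O_j$ be the sum of $|M_j^v|$ over those $v$ with $|M_j^v|\ge2$.

The observable $M_j^v$ does not involve $t_v$, and it commutes with every $R^\sigma_{e,v}$. Averaged over $t_v$, the projection onto failure of $e$ at $v$ is $\frac23(1-\Gamma_{e,v})$. Condition on $M_j^v$, suppose it has at least two members, and average~\eqref{eq:monogamy} over them. The expected number of members failing at $v$ is then at least $|M_j^v|/6$. Such a member lies in $M_{j+1}$, and is counted for at most $j+1$ vertices $v$. Thus
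\[
\Exp O_j\le6(j+1)\mu_{j+1},\qquad r\mu_j\le n+\Exp O_j .
\]
The $y_\tau$ have mean zero, so Lemma~\ref{lem:state} gives $\mu_3\le\gamma m\le\sqrt k\,n$. Taking $j=2,1,0$ in turn shows that $\mu_1$, $\mu_0$ and $\Exp O_0$ are $O(n/r)$. This proves the first bound.

Put $J=\lceil k^{1/3}\rceil$ and $J'=\lceil Kk^{-4/3}\rceil$. We use three definitions.
\begin{itemize}
\item An edge $e$ is \emph{open at} $v\in e$ if fewer than $J$ of its other vertices lie in edges of $M_0\setminus\{e\}$.
\item A vertex $v\in e$ is \emph{bright for} $e$ if at least $J'$ edges other than $e$ are open at $v$.
\item The number of $v\in e$ with $M_0^v\setminus\{e\}\ne\emptyset$ is denoted $n_e$.
\end{itemize}
Let $\xi_e$ be the event that $n_e<J$ and at least $r/2$ vertices of $e$ are not bright for $e$. By the girth assumption it involves neither the register nor the qubits of $e$, and it lives where claimed.

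If $\xi_e$ holds, then $e$ is open at all its vertices. So $e$ has at least $r/2$ vertices at which it is one of at most $J'$ open edges. Hence $\sum_e\xi_e\le2nJ'/r$, which is the third bound.

Finally, consider the edges $e\in M_0$ for which $\xi_e$ fails. At most $O_0/J$ of them have $n_e\ge J$. Each of the others has at least $r/2-J\ge r/4$ bright vertices $v$ with $M_0^v=\{e\}$, and these vertices are distinct for distinct $e$. At each such $v$, at least $J'$ edges $e'\ne e$ are open, and $v$ lies in an edge of $M_0\setminus\{e'\}$. By the definition of openness, a given $e'$ arises in this way for at most $J$ vertices. Therefore
\[
\sum_e\chi_e(1-\xi_e)\le\frac{O_0}J+\frac{4Jm}{rJ'} ,
\]
and the expectation of the right side is $O(k^{-1/3}n/r)$.
\end{proof}

\begin{lemma}\label{lem:short}
For each pair $(u,e)$, let $0\le Y_{u,e}\le1$ live on the working branches of $e$ of radius $2L$. Then
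\[
\sum_{(u,e)}\av{Q_{u,e}Y_{u,e}}\ge\frac3K\sum_{(u,e)}\av{Y_{u,e}}-O(k^{-13/12}n).
\]
\end{lemma}

\begin{proof}
Fix $e$, and put $\Phi=\Omega_e\Psi$ and $\varphi_u=Y_{u,e}\Phi$. We have $2\Tr_uP_e=P_e+Q'_u$, where $Q'_u=\sum_{\sigma\in\{X,Y,Z\}}\sigma_uP_e\sigma_u$. The operator $\mathcal O=\bal\sum_uQ'_uY_{u,e}$ is positive, so
\[
\sum_u\av{Q_{u,e}Y_{u,e}}\ge\av{\mathcal O}\ge\av{\Phi,\mathcal O\Phi}+2\operatorname{Re}\av{\Psi-\Phi,\mathcal O\Phi}.
\]
By~\eqref{eq:unbal} and $\|\Psi-\Phi\|\le\sqrt\gamma$, dropping $\bal$ changes the right side by at most $k^{O(1)}K^{-9/8}$.

Let $\eta(I)=3$ and $\eta(X)=\eta(Y)=\eta(Z)=-1$, and define
\[
\mathcal X_e=\frac1K\sum_\tau y_\tau\,\tau\sum_u\eta(\tau_u)\varphi_u .
\]
By~\eqref{eq:pauli},
\[
\sum_uQ'_u\varphi_u=\frac3K\sum_u\varphi_u+\frac{\mathcal X_e}{\sqrt{K+1}}
\]
up to the term $\tau=I$, whose norm is at most $3kK^{-3/2}$. The $\varphi_u$ are orthogonal to $\Psi-\Phi$, and $\mathcal X_e$ is orthogonal to $\Phi$. Also $\av{\Phi,\varphi_u}\ge\av{Y_{u,e}}-\gamma$, since $Y_{u,e}$ commutes with $\Omega_e$. Consequently
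\begin{equation}\label{eq:oneedge}
\sum_u\av{Q_{u,e}Y_{u,e}}\ge\frac3K\sum_u\av{Y_{u,e}}-\frac2{\sqrt K}|\av{\Psi,\mathcal X_e}|-k^{O(1)}K^{-9/8}.
\end{equation}

The function $\eta$ has mean $0$ and variance $3$, so $\|\mathcal X_e\|^2=3\sum_u\|\varphi_u\|^2\le3k$. The projection $\xi_e$ commutes with $\Omega_e$, the $Y_{u,e}$ and the $y_\tau\tau$. The same computation therefore gives $\|\xi_e\mathcal X_e\|^2\le3k\av{\xi_e}$. Moreover, $\sum_u\eta(\tau_u)\varphi_u$ does not depend on the idle coordinates of $\tau$, so $\chi_e\mathcal X_e=\mathcal X_e$. For every $t$ we conclude that
\[
|\av{\Psi,\mathcal X_e}|\le\sqrt{3k}\,\Bigl(\av{\chi_e(1-\xi_e)}^{1/2}+\av{\chi_e}^{1/2}\av{\xi_e}^{1/2}\Bigr).
\]
Sum over $e$, average over $t$, and apply Cauchy--Schwarz and Lemma~\ref{lem:count}. This gives
\[
\sum_e|\av{\Psi,\mathcal X_e}|=O\bigl(\sqrt{kNn}\,(k^{-5/8}+k^{-7/12})\bigr)=O\bigl(k^{-13/12}n\sqrt K\bigr).
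\]
Summing~\eqref{eq:oneedge} over the at most $N$ edges completes the proof.
\end{proof}

\section{Growth of the activities}\label{sec:growth}

To damp vertices of high degree, put $D=K\ln k/k$ and $\theta_v=D/\max(D,d_v)$. For $F\subseteq E$ with degrees $d_v^F$, let $D^F_e=\sum_{v\in e}\theta_vd_v^F$. The inequality between the harmonic and arithmetic means gives
\begin{equation}\label{eq:harmonic}
\sum_{e\in F}\frac1{D_e^F}\le\frac1{k^2}\sum_v\frac1{\theta_v}\le\frac{n+km/D}{k^2}\le\Bigl(1+\frac1{\ln k}\Bigr)\frac NK .
\end{equation}
Define numbers by $a_v^0=0$ and
\begin{equation}\label{eq:rec}
\Lambda_e^\ell=\frac13\sum_{v\in e}a_v^\ell,\qquad a_v^{\ell+1}=\Bigl(1-\frac\eps2\Bigr)\frac{3\theta_v}K\sum_{e\ni v}\exp\min(\Lambda_e^\ell,B).
\end{equation}
They are nondecreasing in $\ell$, and $a_v^\ell\le3\ln^3k/k$.

We build witnesses that follow this recursion. For each pair $(w,e)$ and each $\ell\le L$, there will be a witness at $w$ on the branch of $e$ at $w$ of radius $\ell$. We denote its activity by $A^\ell_{w\setminus e}$. At level $0$ the witnesses are zero. Given level $\ell$, apply Lemma~\ref{lem:edge} to each pair $(u,e)$, with $s=s_0$ and with $U$ the other working vertices of $e$. Call the resulting activity $A^\ell_{e\to u}$. For the pair $(u,e_0)$ at level $\ell+1$, merge these witnesses over all pairs $(u,e)$ with $e\ne e_0$, using $\theta=\theta_u$.

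A \emph{test of radius $j$} for $(w,e)$ is an operator $0\le Y\le1$ living on the branches of $e$ of radius $j$ at its working vertices other than $w$.

\begin{lemma}\label{lem:growth}
If $c$ is small enough, then for $\ell\le L$ and any tests $Y_{w,e}$ of radius $2L-\ell$,
\[
\sum_{(w,e)}\av{(A^\ell_{w\setminus e}-a_w^\ell)Y_{w,e}}\ge-k^{-1/12+o(1)}N .
\]
\end{lemma}

\begin{proof}
We prove the lower bound $-\delta_\ell N$, where $\delta_0=0$ and $\delta_{\ell+1}=(\delta_\ell+k^{-1/12})\ln^7k$. This suffices, because $(2\ln^7k)^L=k^{o(1)}$. The case $\ell=0$ is trivial.

Let $\ell<L$, and let $Y_{u,e_0}$ be tests of radius $2L-\ell-1$. In the formulas below, $e$, $e'$ and $e_0$ range over the edges in which $u$ is working. Put
\[
Y'_{u,e}=\frac{\theta_u}D\sum_{e_0\ne e}Y_{u,e_0}\prod_{e'\ne e,e_0}(1-\theta_uA^\ell_{e'\to u}).
\]
This operator lives on the branch of $e$ at $u$ of radius $2L-\ell$. Each summand is a product of commuting positive contractions and $\theta_ud_u\le D$, so $0\le Y'_{u,e}\le1$. By~\eqref{eq:merge},
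\[
\sum_{(u,e_0)}\av{A^{\ell+1}_{u\setminus e_0}Y_{u,e_0}}\ge D\sum_{(u,e)}\av{A^\ell_{e\to u}Y'_{u,e}} .
\]
Write $\mathcal G_{u,e}=g_{s_0}[(A^\ell_{w\setminus e})_{w\in U}]$ and $\bar g_{u,e}=g_{s_0}[(a^\ell_w)_{w\in U}]$. The function $g_{s_0}$ is bounded by $M=\ln^5k$. We make three substitutions on the right side.
\begin{enumerate}
\item Replace $A^\ell_{e\to u}$ by $Q_{u,e}\mathcal G_{u,e}$. By Lemma~\ref{lem:edge}, applied to the vectors $(Y'_{u,e})^{1/2}\Psi$, this costs at most $C\sum_eh_e$. By~\eqref{eq:energy}, that is at most $N/k$ if $c$ is small.
\item Replace $Q_{u,e}$ by $3/K$. By Lemma~\ref{lem:short}, applied to $\mathcal G_{u,e}Y'_{u,e}/M$, this costs $O(DMk^{-13/12}n)=O(k^{-1/12}N\ln^6k)$.
\item Replace $\mathcal G_{u,e}$ by $\bar g_{u,e}$. Expand the difference by~\eqref{eq:swap} and sum over $u$. The coefficient of $A^\ell_{w\setminus e}-a_w^\ell$ is then $3DkM/K$ times a test of radius $2L-\ell$ for $(w,e)$. By induction, the cost is at most $3\delta_\ell N\ln^6k$.
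\end{enumerate}
Let $\nu_{u,e_0}=(3\theta_u/K)\sum_{e\ne e_0}\bar g_{u,e}$. The product in the definition of $Y'_{u,e}$ is at least $1-A^{\ell+1}_{u\setminus e_0}$. We have therefore shown that
\[
\sum_{(u,e_0)}\Bigl\langle\bigl(A^{\ell+1}_{u\setminus e_0}-\nu_{u,e_0}(1-A^{\ell+1}_{u\setminus e_0})\bigr)Y_{u,e_0}\Bigr\rangle\ge-O\bigl((\delta_\ell+k^{-1/12})N\ln^6k\bigr).
\]
Apply this to the tests $Y_{u,e_0}/(1+\nu_{u,e_0})$. The result is the inequality we want, with $\nu_{u,e_0}/(1+\nu_{u,e_0})$ in place of $a_u^{\ell+1}$. It remains to compare these numbers.

We claim that $\bar g_{u,e}\ge(1-o(1))\exp\min(\Lambda^\ell_e,B)$. The $r+1$ vertices of $e\setminus U$ contribute $o(1)$ to $\Lambda_e^\ell$. By monotonicity, we may lower the numbers $a_w^\ell$, $w\in U$, to numbers $x_w$ with sum $3\Lambda$, where $\min(\Lambda_e^\ell,B)-o(1)\le\Lambda\le B$. If $S$ is the corresponding sum of Bernoulli variables, then
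\[
\Exp(4/3)^S=\prod_w(1+x_w/3)=(1-o(1))\e^\Lambda .
\]
The event $S>s_0$ contributes at most $(2/3)^{s_0}\Exp2^S\le(2/3)^{8B}\e^{3B}=o(1)$. This proves the claim.

So for large $k$, each term of $\nu_{u,e_0}$ is at least the corresponding term of $a_u^{\ell+1}$. The missing terms are those in which $e=e_0$ or $u$ is idle in $e$. Summed over all pairs $(u,e_0)$, they amount to at most
\[
\frac{3\e^B}K(k+rD)\,m=O(k^{-1/12}N\ln^3k).
\]
Finally, $\nu-\nu/(1+\nu)\le\nu^2\le(3DM/K)^2$, and these errors sum to $k^{-1+o(1)}N$. The total loss is at most $\delta_{\ell+1}N$.
\end{proof}

A clause with many active neighbors cannot be satisfied by a small change to a state that ignores it. This limits how far the recursion can climb.

\begin{lemma}\label{lem:heavy}
If $c$ is small enough, only $o(N)$ edges have $\Lambda^L_e\ge10\ln k$.
\end{lemma}

\begin{proof}
For each edge $e$, choose a working vertex $u$, and let $U$ consist of the other working vertices. Let $g$ be the indicator of $\{j\ge s_1\}$, and put $\pi_e=g[(A^L_{w\setminus e})_{w\in U}]$. If $\Lambda_e^L\ge10\ln k$, then $g[(a_w^L)_{w\in U}]\ge1/2$ by Chebyshev's inequality. By~\eqref{eq:swap} and Lemma~\ref{lem:growth}, the number of such edges is at most $2\sum_e\av{\pi_e}+o(N)$.

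To bound $\av{\pi_e}$, let $W$ be the witness given by Lemma~\ref{lem:edge} for these activities, with $s=s_1$. We have $W\le2\Tr_uW\le2$ and $\av W\le Ch_e$. So for $\Phi=\Omega_e\Psi$,
\[
\av{\Phi,W\Phi}\le2\av W+4\|\Psi-\Phi\|^2\le4\gamma+Ch_e .
\]
In the other direction, $g_{s_1}\ge k^3g$, since $11\ln(4/3)>3$. The projection $\Omega_e$ commutes with $\pi_e$ and with all clauses other than $e$. Hence $\av{\Phi,\pi_e\Phi}\ge\av{\pi_e}-\gamma$, and $\Phi$ has energy at most $h_e^2$ on the branches. Lemma~\ref{lem:edge}, \eqref{eq:unbal} and $\Exp P_e=1/K$ now give
\[
\av{\Phi,W\Phi}\ge2k^3\av{\Phi,\bal P_e\pi_e\Phi}-Ch_e\ge\frac{k^3}K\bigl(\av{\pi_e}-\gamma\bigr)-Ch_e .
\]
Thus $\av{\pi_e}\le O(k^{-1/2})+Ch_e$. Summing over $e$ and using~\eqref{eq:energy} proves the lemma.
\end{proof}

We now fix $c=c(k,\Delta)$ small enough for Lemmas~\ref{lem:growth} and~\ref{lem:heavy}.

\begin{lemma}\label{lem:fixed}
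There are $F\subseteq E$ with $|E\setminus F|\le\eps N$ and real numbers $\Lambda_e$, $e\in F$, such that
\begin{equation}\label{eq:super}
\Lambda_e\ge\frac{1-\eps}K\sum_{v\in e}\theta_v\sum_{e'\in F:\ e'\ni v}\e^{\Lambda_{e'}}\qquad\text{for all }e\in F .
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\{e:\Lambda_e^{L-1}\ge B\}$. By~\eqref{eq:rec}, $\Lambda_e^L\ge D_e^S\ln^2k/(2K)$. So an edge of $S$ with $\Lambda_e^L<10\ln k$ has $D_e^S\le20K/\ln k$. By~\eqref{eq:harmonic} there are $O(N/\ln k)$ such edges. Together with Lemma~\ref{lem:heavy}, this gives $|S|=o(N)$.

For some $\ell\le L-2$, the increments $\Lambda_e^{\ell+1}-\Lambda_e^\ell$ over $e\notin S$ sum to at most $Bm/(L-1)=o(N)$. Let $F$ consist of the edges of $E'\setminus S$ whose increment is at most $\eps/2$, and put $\Lambda_e=\Lambda_e^{\ell+1}$. Then $|E\setminus F|=o(N)$. Since $(1-\eps/2)\e^{-\eps/2}\ge1-\eps$, the recursion~\eqref{eq:rec} implies~\eqref{eq:super}.
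\end{proof}

\section{Upper bound on the density}

\begin{theorem}\label{thm:density}
For every $\eps>0$ there is $k_0$ such that the following holds for $k\ge k_0$. Every $k$-uniform hypergraph with $n$ vertices, girth at least $\ln k$ and at least $(1+\eps)2^kn/(\e k^2)$ edges is generically unsatisfiable. Moreover, if its degrees are at most $\Delta$ and the clause vectors are drawn independently from $2$-designs, then $\lmin(H)>cn$ with probability at least $1-\e^{-n}$, where $c=c(k,\Delta)>0$.
\end{theorem}

\begin{proof}
We may assume that $\eps\le1$. Deleting edges cannot raise $\lmin(H)$, so we may also assume that $(1+\eps)N/\e\le m\le N$. Suppose that~\eqref{eq:hyp} holds, and apply Lemma~\ref{lem:fixed} with $\eps/10$ in place of $\eps$. Then $|F|\ge(1+0.7\eps)N/\e$.

Let $\bar\Lambda$ be the mean of $\Lambda_e$ over $F$. Average~\eqref{eq:super}, and use the inequalities between the arithmetic, geometric and harmonic means, followed by~\eqref{eq:harmonic}:
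\[
\bar\Lambda\ge\frac{1-\eps/10}{K|F|}\sum_{e\in F}D_e^F\,\e^{\Lambda_e}
\ge\frac{1-\eps/10}K\,\e^{\bar\Lambda}\,\frac{|F|}{\sum_{e\in F}1/D_e^F}
\ge\frac{(1-\eps/10)(1+0.7\eps)}{1+1/\ln k}\,\e^{\bar\Lambda-1}.
\]
For large $k$ the last fraction exceeds $1$, which contradicts $\e^{x-1}\ge x$. This proves the energy bound. For Haar-random vectors, satisfiability has probability $0$ or $1$~\cite{laumann}, so it has probability $0$.
\end{proof}

Regular hypergraphs of any given degree and arbitrarily large girth exist. Those of degree $\lfloor2^k/(\e k)\rfloor$ are satisfiable by~\cite{aks}, so the constant $1/\e$ cannot be lowered.

\begin{corollary}\label{cor:random}
Fix $\eps>0$, a sufficiently large $k$, and any $\alpha>0$. With high probability as $n\to\infty$, a random quantum $k$-SAT formula with $\alpha n$ Haar-random clauses has no satisfiable subformula with $(1+\eps)2^kn/(\e k^2)$ or more clauses.
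\end{corollary}

\begin{proof}
The expected number of cycles shorter than $\ln k$, including repeated edges, is bounded as $n\to\infty$. With high probability, deleting at most $\sqrt n$ edges destroys them all. Apply Theorem~\ref{thm:density}, with $\eps/2$, to what remains of each subformula of the stated size. There are finitely many of these, and each is unsatisfiable with probability $1$.
\end{proof}

In a classical formula, by contrast, some assignment satisfies a fraction $1-2^{-k}$ of the clauses, however many there are.

\section{A converse to the local lemma}

\begin{theorem}\label{thm:converse}
For every $\eps\in(0,1)$ there is $k_0$ such that the following holds for $k\ge k_0$. Let $G$ be a generically satisfiable $k$-uniform hypergraph with $n$ vertices, girth at least $\ln k$ and degrees at most $2^k\ln k/k$. Then deleting at most $\eps2^kn/k^2$ edges leaves a hypergraph that meets the local condition~\eqref{eq:lll} at $p=(1-\eps)2^{-k}$.
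\end{theorem}

\begin{proof}
Theorem~\ref{thm:density} gives $m\le N$, and~\eqref{eq:hyp} holds for Haar-random vectors. So Lemma~\ref{lem:fixed} applies, and here every $\theta_v$ is $1$. For $e\in F$, put $z_e=p\,\e^{\Lambda_e}$ and $x_e=z_e/(1+z_e)$. With $e'$ ranging over the edges of $F$ that meet $e$, \eqref{eq:super} gives
\[
x_e\prod_{e'\ne e}(1-x_{e'})=z_e\prod_{e'}\frac1{1+z_{e'}}\ge z_e\exp\Bigl(-\sum_{e'}z_{e'}\Bigr)\ge z_e\,\e^{-\Lambda_e}=p .\qedhere
\]
\end{proof}

\section{Open questions}

\begin{itemize}
\item Does Theorem~\ref{thm:density} hold whenever any two edges share at most one vertex? Our witnesses need their branches to be disjoint.
\item How large is the energy? The constant $c$ above is very small. At a fixed multiple of the critical density, the natural scale for $\lmin(H)/n$ is $k^{-2}$.
\item For small $k$, what is the largest density of a generically satisfiable hypergraph of large girth, and do regular hypergraphs come close to it?
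\end{itemize}

\end{document}
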